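# The Limits of Rank Refinement: Query Lower Bounds for Stable Rankings of Monotonic Set Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rank refinement scores each of $n$ nodes by a monotonic function of the set of nodes ranked before it, and re-sorts until the ranking is stable. We ask how much faster it can become if sorting is replaced by an arbitrary randomized update rule that sees the functions only through the score vectors of the rankings it tries. For general monotonic functions with values in $[0,1]$, we prove that $\Theta(n/\varepsilon)$ iterations are necessary and sufficient to reach a ranking that is stable up to an additive $\varepsilon$, whenever $(\log n)/n\le\varepsilon\le 1/21$. Exact stability needs $\Omega(n^2/\log n)$ iterations, and $n^2$ suffice. The upper bounds come from greedy algorithms that read only one of the $n$ scores in each iteration. When the scores are exact marginal influence spreads of $n$ candidate seeds, in a network whose remaining nodes may be exponentially many, we prove a lower bound of $\Omega(n)$ iterations for exact stability.

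## 1 INTRODUCTION

We study ranking problems in which the worth of a node depends on which nodes are placed ahead of it. Seed selection for influence maximization is the standard example, since a node is worth little once higher ranked nodes reach its audience. A ranking is *stable* if it lists the nodes in non-increasing order of the scores that it induces.

The greedy algorithm builds a stable ranking one position at a time and spends up to $nK$ score evaluations on the top $K$ positions. Cheng et al. [7] proposed to score all nodes at once, sort, and repeat. They report that their algorithm, IMRank, needs fewer than ten iterations for $K=50$. Yadav and Rajkumar [13] abstracted this scheme into *rank refinement*. They showed that monotonicity of the score functions alone guarantees termination, and left the rate of convergence as a question.

A slow example for the sorting rule would answer only part of that question. One could damp the updates, randomize them, restart, or fit a model to all the scores seen so far. This leads us to ask: *under monotonicity alone, can any update rule reach a stable ranking in few iterations?*

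We show that the answer is no, and we determine the required number of iterations up to a constant factor over a wide range of accuracies. In this range, an iteration that returns all $n$ scores is worth only a constant number of single evaluations in the worst case.

The difficulty is that every violation in a submitted ranking is visible at once, so hiding one misplaced node among $n$ costs the algorithm only one iteration. We instead build a *lock*, a monotonic system that displays a message in every stable ranking but conceals it from short runs of any algorithm. Our main tool composes locks so that the nodes of one are reused by the next. Each additional stage then costs the algorithm $\Omega(n)$ iterations, while adding only $O(\log n)$ nodes and six score values to the instance.

### 1.1 Summary of Contributions

All bounds concern randomized algorithms that access the functions only through score vectors. Items (1)–(3) are for general monotonic functions with values in $[0,1]$.

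1. For $(\log n)/n\le\varepsilon\le1/21$, finding an $\varepsilon$-stable ranking takes $\Theta(n/\varepsilon)$ iterations (Corollary 5.2).
2. Finding an exactly stable ranking takes $\Omega(n^2/\log n)$ iterations, so greedy is optimal up to a logarithmic factor (Corollary 5.2).
3. Naming just the top $K$ nodes of some stable ranking takes $\Omega(nK/\log n)$ iterations when $90\log n\le K\le n/2$ (Theorem 5.1).
4. Ranking $n$ candidate seeds stably by exact marginal influence takes $\Omega(n)$ iterations, and $\Omega(n/\log n)$ rounds if polynomially many rankings are scored per round. The hard networks have exponentially many non-candidate nodes (Theorem 6.1).

We make no claim about the last-to-first allocation scores of [7, 13], which are computed from an explicitly given graph.

## 2 RELATED WORK

Influence maximization was formulated as a discrete optimization problem by [9], who analyzed the greedy algorithm. Two later developments are relevant here. The descending threshold method of [1] reduces the number of evaluations, and our upper bound for approximate stability is a direct use of it. The algorithm of [2] comes within any fixed constant of the greedy approximation ratio in $O(\log n)$ parallel rounds. Theorem 6.1 shows that exact stability admits no such speedup.

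The closest works to ours are [7] and [13]. In [7], stable rankings are called self-consistent. That paper proves that the greedy ranking is self-consistent and that sorting by exact marginal spreads terminates. In [13], termination is extended to arbitrary monotonic set functions. We know of no earlier lower bound for finding stable rankings that applies to all algorithms.

**Lower bounds for submodular functions:** When the scores are the marginals of a submodular function, one iteration is one subgradient query to its Lovász extension. For the different task of minimization, [6] prove that $\Omega(n)$ such queries are needed. Then [5] prove a bound of $\Omega(n/\log n)$ parallel rounds, using layers that stay invisible until a query matches a secret subset. Our passwords follow that idea, and Section 6 adapts it to coverage functions. In [5], a randomized algorithm can pass a layer at a cost roughly proportional to the number of nodes that the layer uses up. The new feature of our construction is a layer that uses up $O(\log n)$ nodes and costs $\Omega(n)$ iterations.

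**Lower bounds for fixed points:** For Tarski fixed points on the Boolean hypercube, [4] prove a linear randomized bound. In [10], hard Tarski instances are chained through the first index that a query has not solved. For unique sink orientations, where a query also returns $n$ answers, [11] prove a deterministic $\Omega(n^2/\log n)$ bound. These are different search problems, and our proofs do not use these results. We do borrow two standard devices: hiding a random set behind a function of cardinality, as in [12], and extending an arbitrary function on a slice of the cube to a monotonic one, as in [3].

## 3 PRELIMINARIES

Logarithms are to base 2. For a ranking $\sigma$ of a finite set $V$, let $\sigma(i)$ be the rank of $i$ and let $B^\sigma(i)=\{j:\sigma(j)<\sigma(i)\}$. A *prefix* of $\sigma$ is the set of its first $t$ nodes, for some $0\le t\le|V|$.

Following [13], a function $f:2^V\to\mathbb R$ is *monotonic* if $E\subseteq E'$ implies $f(E)\ge f(E')$. A *system* is a family $F=(f_i)_{i\in V}$ of monotonic functions. It induces the scores $\mathbf s^\sigma(i)=f_i(B^\sigma(i))$.

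**Definition 3.1.** A ranking $\sigma$ is *$\varepsilon$-stable* if $\mathbf s^\sigma(j)\le\mathbf s^\sigma(i)+\varepsilon$ whenever $\sigma(i)<\sigma(j)$. It is *stable* if it is $0$-stable.

Every fixed point of the sorting rule is stable, however ties are broken.

**Definition 3.2.** In each *iteration*, a *refinement algorithm* submits an arbitrary ranking $\sigma$ and receives the vector $\mathbf s^\sigma$. It has no other access to $F$. Its memory, computation and randomness are unrestricted.

Let $T(n,\varepsilon)$ be the least $T$ such that some refinement algorithm with at most $T$ iterations outputs an $\varepsilon$-stable ranking with probability at least $2/3$, for every system on $n$ nodes with values in $[0,1]$. Define $T_K(n,\varepsilon)$ in the same way for the easier task of outputting the set of top $K$ nodes of some $\varepsilon$-stable ranking.

### 3.1 The Greedy Algorithms

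The upper bounds follow from the methods of [7] and [1]. We read $1/0$ as $\infty$.

**Proposition 3.3.** *We have $T_K(n,\varepsilon)\le n\min\{\lceil1/\varepsilon\rceil,K\}$ and $T(n,\varepsilon)\le n\min\{\lceil1/\varepsilon\rceil,n\}$.*

*Proof.* One iteration yields any desired value $f_i(S)$ with $i\notin S$, so it suffices to count such evaluations. Let $S$ be the set of nodes placed so far.

Greedy appends a node $i\notin S$ that maximizes $f_i(S)$. If $j$ is appended next, then $f_j(S\cup\{i\})\le f_j(S)\le f_i(S)$. The greedy ranking is therefore stable, and its first $K$ nodes cost at most $nK$ evaluations.

For $\varepsilon>0$, put $\theta_t=1-t\varepsilon$. In pass $t=1,\dots,\lceil1/\varepsilon\rceil$, examine each unplaced node $i$ once and append it if $f_i(S)\ge\theta_t$. The last threshold is at most $0$, so all nodes get placed. By monotonicity, a node placed in pass $t$ has its score in $[\theta_t,\theta_{t-1}]$. Hence the ranking is $\varepsilon$-stable. □

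Any lower bound needs some upper limit on $\varepsilon$, because $T(n,1/2)\le1$. To see this, score any ranking and move the nodes with score at least $1/2$ to the front, keeping the order within both groups. Their scores can only rise, and the other scores can only fall.

## 4 LOCKS OF MONOTONIC FUNCTIONS

In this section we define locks and show how to compose them. Scores here are integers of either sign. They are rescaled to $[0,1]$ in Section 5.

**Definition 4.1.** Let $\Lambda$ consist of a system $(f_i)_{i\in V}$ and three further monotonic functions $\rho_{-1},\rho_0,\rho_1$ on $2^V$, all with values in $\{-h,\dots,h\}$. A *message* is a map $p:W\to\{-1,0,1\}$ on a finite set $W$ disjoint from $V$. Let $\Lambda[p]$ be the system on $V\cup W$ in which

- $i\in V$ has the function $E\mapsto f_i(E\cap V)$, and
- $w\in W$ has the function $E\mapsto\rho_{p(w)}(E\cap V)$.

We call $\Lambda$ a *lock* of *size* $|V|$ and *height* $h$ if, for every $W$ and $p$, every stable ranking of $\Lambda[p]$ gives each $w\in W$ the score $p(w)$.

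**Definition 4.2.** A random lock on a fixed node set has *delay* $N$ with *error* $\delta$ if the following holds for any two messages $p,p'$ on the same set and any deterministic algorithm with $N-1$ iterations. The distributions of the answers received on $\Lambda[p]$ and on $\Lambda[p']$ are within total variation distance $\delta$.

A lock also has every larger height and every smaller positive delay. The *trivial lock* has $V=\emptyset$ and $\rho_a\equiv a$. It has height 1 and delay 1 with error 0.

**Theorem 4.3.** *For $j=0,1$, let $\Lambda^j$ be a random lock of size $\nu_j$, height $h$, and delay $N_j$ with error $\delta_j$. Let $b,k,m$ be positive integers with*
$$2bk\le m/16\qquad\text{and}\qquad bN_0\le m/16 .$$
*Then there is a random lock $\Lambda$ of size $\max\{\nu_0+m,\nu_1\}+4bk$ and height $h+3$ that has delay $bN_0+N_1$ with error*
$$\delta_1+b\big(\delta_0+m(3/4)^k\big).$$

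The delays add, whereas the sizes combine through a maximum. We call $\Lambda^0$ the *decoy* and $\Lambda^1$ the *continuation*.

The idea is easiest to see for $b=1$. The continuation acts only when some control nodes spell a secret password. Under a wrong password the decoy acts instead, and its message marks some hidden *keys*. In a stable ranking, marked keys move to the two ends, where they force the control nodes to spell the right password. Thus no stable ranking has a wrong password. An algorithm, however, must either wait out the decoy or test candidate keys roughly one at a time.

We give the construction and then prove the theorem in Lemmas 4.4 and 4.5.

### 4.1 The Construction

The node set is the disjoint union $I\cup C\cup\bar C$.

- The set $C$ of *controls* consists of $b$ blocks $C_1,\dots,C_b$ of $k$ nodes each.
- The set $\bar C$ contains a *twin* $\bar c$ of each $c\in C$.
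- The set $I$ has $\max\{\nu_0+m,\nu_1\}+2bk$ nodes. In it we fix disjoint sets $X$ and $V_0$ of sizes $m$ and $\nu_0$.

Make the following independent random choices.

1. Choose pairwise disjoint $k$-subsets $U_1,D_1,\dots,U_b,D_b$ of $X$ uniformly. Their elements are the *keys*. Put $U=\bigcup_aU_a$ and $D=\bigcup_aD_a$.
2. For each $a$, choose a uniformly random subset $P_a\subseteq C_a$, the *password* of block $a$.
3. Draw $b$ independent copies $\Lambda^0_1,\dots,\Lambda^0_b$ of the decoy, all on $V_0$.
4. Draw the continuation $\Lambda^1$. Identify its nodes with the first $\nu_1$ nodes of $I\setminus(U\cup D)$ in a fixed order.

Let $\chi_a$ be the message on $X$ that equals $1$ on $U_a$, $-1$ on $D_a$, and $0$ elsewhere. We now define $\Lambda[p]$ for a message $p$ on a new set $W$.

**Controls.** For $c\in C_a$, let $f_c(E)=h+2$ if the applicable condition below holds, and $f_c(E)=-(h+2)$ otherwise:
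$$
\begin{aligned}
c\in P_a:&\qquad |E\cap X|\le m/2\ \text{ or }\ E\cap D_a=\emptyset,\\
c\notin P_a:&\qquad |E\cap X|\le m/2\ \text{ and }\ U_a\not\subseteq E.
\end{aligned}\tag{1}
$$

**Twins.** Let $f_{\bar c}(E)=h+1$ if $c\notin E$, and $f_{\bar c}(E)=-(h+1)$ otherwise.

**Remaining nodes.** Let $a(E)$ be the least $a$ with $E\cap C_a\ne P_a$, or $b+1$ if there is none. Write $G^a=\Lambda^0_a[\chi_a]$ for $a\le b$, and $G^{b+1}=\Lambda^1[p]$. Let $G^a_i(E)$ be the function of node $i$ in $G^a$, evaluated on the part of $E$ that lies in that system. Put $G^a_i\equiv0$ if $i$ is not a node of $G^a$. For $i\in I\cup W$, set
$$
g_i(E)=\begin{cases}
h&\text{if }|E\cap(C\cup\bar C)|<bk,\\
G_i^{a(E)}(E)&\text{if }|E\cap(C\cup\bar C)|=bk,\\
-h&\text{if }|E\cap(C\cup\bar C)|>bk,
\end{cases}\tag{2}
$$
and
$$
f_i(E)=\begin{cases}
h+3&\text{if }i\in U\text{ and }E\cap X\subseteq U,\\
-(h+3)&\text{if }i\in D\text{ and }X\setminus D\subseteq E,\\
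g_i(E)&\text{otherwise.}
\end{cases}\tag{3}
$$

All these functions are monotonic. For controls and twins, the condition for the positive value is preserved under taking subsets of $E$. If $E\subseteq E'$ both fall in the middle case of (2), they agree on $C\cup\bar C$. Then $a(E)=a(E')$, and so $g_i(E)\ge g_i(E')$. The other comparisons in (2) follow from $|G^a_i|\le h$. In (3), the first condition is preserved under subsets and the second under supersets.

No function depends on $E\cap W$. The functions of nodes outside $W$ do not depend on $p$, and the function of $w\in W$ depends on $w$ and $p$ only through $p(w)$. So the system has the form required by Definition 4.1, with the stated size and height.

### 4.2 Stable Rankings Display the Message

**Lemma 4.4.** *Let $\sigma$ be a stable ranking of $\Lambda[p]$. Its restriction to the nodes of $\Lambda^1[p]$ is a stable ranking of that system, with the same scores. Every other node, apart from the $4bk$ controls, twins and keys, has score $0$. In particular, $\Lambda$ is a lock.*

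*Proof.* In a stable ranking, a node with a strictly larger score comes earlier. Let $P'$ be the set of controls with score $h+2$. The score of a twin lies strictly between $-(h+2)$ and $h+2$, so the controls before any twin are exactly those in $P'$. Thus $\bar c$ has a positive score if and only if $c\notin P'$.

Let $J$ be the set of nodes with scores in $[-h,h]$. It consists of $I\cup W$, less those keys to which one of the first two cases of (3) applies. For every $i\in J$,
$$B^\sigma(i)\cap(C\cup\bar C)=P'\cup\{\bar c:c\notin P'\},$$
and this set has $bk$ elements. With $a=a(P')$, we obtain
$$\mathbf s^\sigma(i)=G_i^a(B^\sigma(i))\qquad\text{for all }i\in J.\tag{4}$$

Suppose that $a\le b$. Let $\chi'$ be the restriction of $\chi_a$ to $X\cap J$. The functions of $G^a$ depend only on $E\cap V_0$, and $V_0\subseteq J$. By (4), the restriction of $\sigma$ to $V_0\cup(X\cap J)$ is therefore a stable ranking of $\Lambda^0_a[\chi']$. Since the decoy is a lock, each $x\in X\cap J$ has score $\chi_a(x)$.

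Consequently every node of $U_a$ has score at least $1$, and every node of $X\setminus U$ has score at most $0$. So $B^\sigma(u)\cap X\subseteq U$ for each $u\in U_a$, and (3) gives $u$ the score $h+3$. Likewise, every node of $D_a$ has score at most $-1$, and every node of $X\setminus D$ has score at least $0$. So (3) gives each node of $D_a$ the score $-(h+3)$.

Every control in $C_a$ therefore comes after all of $U_a$ and before all of $D_a$. By (1), its score is positive exactly when it lies in $P_a$. Hence $P'\cap C_a=P_a$, contradicting the definition of $a$.

It follows that $a=b+1$. All nodes of $I\cup W$ other than keys lie in $J$, and $\Lambda^1[p]$ contains no key. The claims now follow from (4). □

### 4.3 Short Runs Do Not Reveal the Message

**Lemma 4.5.** *The random lock $\Lambda$ has the delay and error stated in Theorem 4.3.*

*Proof.* Put $r=bN_0$ and fix a deterministic algorithm with $r+N_1-1$ iterations. Divide its first $r$ iterations into $b$ *phases* of length $N_0$. Say that a ranking *opens* block $a$ if at least one of the following holds:

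- (O1) some prefix $E$ satisfies $E\cap C_a=P_a$;
- (O2) $U_a$ lies among the first $\lfloor m/2\rfloor$ nodes of $X$ in the ranking;
- (O3) $D_a$ lies among the last $\lfloor m/2\rfloor$ nodes of $X$ in the ranking.

The *default* function equals $h+2$ if $|E\cap X|\le m/2$ and $-(h+2)$ otherwise. Suppose that a ranking does not open block $a$. Then $a(E)\le a$ for each of its prefixes $E$. Moreover, by (1), every control of $C_a$ agrees with the default function on these prefixes.

**Step 1: an ideal run.** Define a run of $r$ iterations in which the answers during phase $a$ are computed with two changes. The controls in $C_a\cup\dots\cup C_b$ use the default function, and $a(E)$ is replaced in (2) by $\min\{a(E),a\}$.

The answers in phase $a$ of this run do not use $P_a,\dots,P_b$ or any decoy with index above $a$. No answer uses $\Lambda^1$ or $p$.

Let $\mathcal B_a$ be the event that some ranking submitted in phases $1,\dots,a$ of the ideal run opens block $a$. Put $\mathcal B=\bigcup_a\mathcal B_a$. Outside $\mathcal B$, a ranking submitted in phase $a$ opens none of the blocks $a,\dots,b$, so its ideal and real answers are equal. By induction on the iteration, the real and ideal runs coincide for $r$ iterations outside $\mathcal B$, whatever $\Lambda^1$ and $p$ are.

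**Step 2: erasing one message.** Fix $a$. The rankings submitted in phases $1,\dots,a$ are determined by the first $aN_0-1$ answers. Only the last $N_0-1$ of these answers use $\Lambda^0_a[\chi_a]$. Each uses it through one score vector, that of the submitted ranking restricted to $V_0\cup X$.

Condition on all random choices except $\Lambda^0_a$. The event $\mathcal B_a$ is then decided by a deterministic algorithm with $N_0-1$ iterations on $\Lambda^0_a[\chi_a]$. Replacing $\chi_a$ by the zero message, and changing nothing else, therefore alters the probability of $\mathcal B_a$ by at most $\delta_0$. Call the resulting run, up to the submission of its $(aN_0)$-th ranking, the *blank run*.

**Step 3: the blank run rarely opens block $a$.** Its rankings are independent of $P_a$. The prefixes of one ranking have $k+1$ distinct intersections with $C_a$. Hence each ranking satisfies (O1) with probability at most $(k+1)2^{-k}\le2(3/4)^k$.

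For (O2), condition on all random choices except $(U_a,D_a)$. Let $X'$ be $X$ without the keys of the other blocks, so that $|X'|\ge15m/16$. The pair $(U_a,D_a)$ is a uniform pair of disjoint $k$-subsets of $X'$. A *probe* of $x\in X'$ reveals whether $x$ lies in $U_a$, in $D_a$, or in neither.

An answer in the blank run depends on $(U_a,D_a)$ only through the first two cases of (3). List $X$ in the submitted order. The first case applies exactly to the longest initial segment contained in $U$, and the second to the longest final segment contained in $D$. We can thus compute the answer by probing from the top until a node outside $U$ appears, and from the bottom until a node outside $D$ appears. Each probed node either lies in $U_a\cup D_a$ or ends one of these scans. So the whole blank run probes at most $2k+2r\le3m/16$ distinct nodes.

Fix $t\le aN_0$. Simulate the blank run until the $t$-th ranking is submitted, and then probe all nodes of $X'$ among its first $\lfloor m/2\rfloor$ nodes of $X$. This makes at most $j=\lfloor11m/16\rfloor$ distinct probes. If that ranking satisfies (O2), the probes find all of $U_a$. The outcomes of adaptively chosen distinct probes are distributed as draws without replacement. Hence (O2) has probability at most
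$$\binom jk\Big/\binom{|X'|}k\le\Big(\frac{j}{|X'|}\Big)^k\le\Big(\frac{11}{15}\Big)^k\le\Big(\frac34\Big)^k .$$
The same bound holds for (O3). Summing over at most $r$ rankings and using Step 2 gives
$$\Pr[\mathcal B_a]\le\delta_0+4r(3/4)^k\le\delta_0+m(3/4)^k.\tag{5}$$

**Step 4: the remaining iterations.** Condition on all random choices except the draw of $\Lambda^1$. This determines whether $\mathcal B$ occurs. If it does not, the first $r$ real answers are fixed and do not depend on $p$. Each of the remaining $N_1-1$ answers can be computed, without knowing $p$, from one iteration on $\Lambda^1[p]$. The conditional answer distributions for $p$ and $p'$ are then within distance $\delta_1$. The unconditional distance is thus at most $\delta_1+\Pr[\mathcal B]$, and (5) completes the proof. □

## 5 RANK REFINEMENT: A LOWER BOUND FOR EVERY UPDATE RULE

We apply Theorem 4.3 twice to obtain a lock of constant height and linear delay. We then use that lock as the decoy at every stage of a long chain.

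**Theorem 5.1.** *There is a constant $c>0$ such that, for all sufficiently large $n$, all $0\le\varepsilon\le1/21$, and all integers $K$ with $90\log n\le K\le n/2$,*
$$T_K(n,\varepsilon)\ \ge\ c\,n\min\Big\{\frac1\varepsilon,\ \frac K{\log n}\Big\}.$$

*Proof.* Set
$$m=\lfloor n/6\rfloor,\qquad b=\lfloor\sqrt m/4\rfloor,\qquad k=\lceil10\log n\rceil,\qquad L=\Big\lfloor\min\Big\{\frac1{21\varepsilon},\frac K{8k}\Big\}\Big\rfloor .$$
For large $n$ we have $L\ge1$, $\ 2bk\le m/16$, and $n/100\le b^2\le m/16$. Also $\eta:=m(3/4)^k\le n^{-3}$.

Let $\Lambda_0$ be the trivial lock. Theorem 4.3 gives the following locks, where the last row is applied for $t=1,\dots,L$. In the first two rows we have lowered the delay by one. In each row, the number of blocks times the delay of the decoy is at most $b^2$, so the hypotheses hold.

| Lock | Decoy | Continuation | Blocks | Size | Height | Delay | Error at most |
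|---|---|---|---|---|---|---|---|
| $\Lambda'$ | $\Lambda_0$ | $\Lambda_0$ | $b$ | $m+4bk$ | $4$ | $b$ | $b\eta$ |
| $\Lambda''$ | $\Lambda'$ | $\Lambda_0$ | $b$ | $2m+8bk$ | $7$ | $b^2$ | $2b^2\eta$ |
| $\Lambda_t$ | $\Lambda''$ | $\Lambda_{t-1}$ | $1$ | $3m+8bk+4kt$ | $7+3t$ | $tb^2+1$ | $t(2b^2+1)\eta$ |

The error of $\Lambda_L$ is at most $1/n$. Since $4kL\le K/2\le n/4$, its size is at most $3n/4+8bk\le n-2$ for large $n$. Let $W$ consist of the remaining nodes of $\{1,\dots,n\}$, and fix distinct $w,w'\in W$. Let $p(w)=1$, $p(w')=-1$, and $p=0$ elsewhere. The hard instances are $\Lambda_L[p]$ and $\Lambda_L[-p]$.

Consider a stable ranking of either instance. By $L$ applications of Lemma 4.4, at most $4kL$ nodes outside $W$ have a nonzero score. So at most $4kL+1\le K$ nodes have a positive score, and at most $4kL+1\le n-K$ have a negative score. The top $K$ set therefore contains every node with a positive score and no node with a negative score. It contains $w$ under $p$ and omits $w$ under $-p$.

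Rescale all functions by $s\mapsto(s+h)/(2h)$, where $h=7+3L$. The values now lie in $[0,1]$, and distinct values differ by at least
$$\frac1{14+6L}\ge\frac1{20L}>\varepsilon .$$
Thus every $\varepsilon$-stable ranking is stable.

Take an algorithm with at most $Lb^2$ iterations. For each setting of its random bits, the probabilities that its output contains $w$ under $p$ and under $-p$ differ by at most $1/n$. The same holds after averaging over these bits. An algorithm that succeeds with probability $2/3$ on every system would have a difference of at least $1/3$. Hence $T_K(n,\varepsilon)>Lb^2\ge Ln/100$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, the theorem follows. □

**Corollary 5.2.** *Uniformly over $(\log n)/n\le\varepsilon\le1/21$,*
$$T(n,\varepsilon)=\Theta(n/\varepsilon).$$
*For $0\le\varepsilon\le(\log n)/n$, we have $\Omega(n^2/\log n)\le T(n,\varepsilon)\le n^2$.*

*Proof.* A ranking determines its top $K$ set. Apply Theorem 5.1 with $K=\lfloor n/2\rfloor$, together with Proposition 3.3. □

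An iteration can simulate a single evaluation $f_i(S)$ with $i\notin S$, and Proposition 3.3 uses only such evaluations. So Corollary 5.2 also holds when we count these evaluations in place of iterations.

## 6 MARGINAL INFLUENCE: A LINEAR LOWER BOUND

The systems above are not required to be marginals of a spread function. We now show that a linear bound survives that requirement, and that parallelism helps little.

Consider a network with $n$ *candidates* and a separate set of *audience* nodes. Every edge leads from a candidate to an audience node and has influence probability 1. Under the independent cascade model, the spread $\mathrm{Inf}(E)$ of a set $E$ of candidates is $|E|$ plus the number of audience nodes adjacent to $E$. We rank the candidates using the monotonic functions $f_i(E)=\mathrm{Inf}(E\cup\{i\})-\mathrm{Inf}(E)$, as in the exact version of IMRank.

The proof combines layers on decreasing scales, as in [5], with the prefix-revealing argument known from the LeadingOnes problem [8].

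**Theorem 6.1.** *There is a constant $c>0$ with the following property. Suppose that an algorithm sees only score vectors and submits at most $q$ rankings per round. Suppose also that it outputs a stable ranking of the candidates with probability at least $2/3$ on every such network with $n$ candidates. Then it needs at least $cn/\log(2q)-1$ rounds in the worst case. The hard networks have $2^{O(n^2)}$ audience nodes.*

*Proof.* Choose $z\in\{-1,1\}^n$ uniformly and put $Z=\{i:z_i=1\}$. Write $[j]=\{1,\dots,j\}$. Represent $E\subseteq[n]$ by $x\in\{0,1\}^n$, where $x_i=1$ means $i\notin E$. Define
$$M_j=\prod_{i<j,\ i\in Z}(1-x_i)\prod_{i<j,\ i\notin Z}x_i,\qquad A_j=\prod_{i<j}(1+x_i),$$
$$H_j=z_jx_jM_j+A_j\sum_{l\ge j}x_l,\qquad H=\sum_{j=1}^n\Gamma^{n-j}H_j,\qquad\Gamma=n2^{n+1}.$$
Here $M_j$ indicates that $E$ and $Z$ agree on $[j-1]$.

**The network.** The coefficients of $M_j$ lie in $\{-1,0,1\}$, and $A_j$ contains every multilinear monomial in $x_1,\dots,x_{j-1}$ with coefficient 1. So each $H_j$ is multilinear, has nonnegative integer coefficients, and has no constant term.

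For every monomial $\prod_{i\in R}x_i$ with coefficient $w_R$ in $H$, create $w_R$ audience nodes whose in-neighbours are $R$. Then $H(x)$ counts the audience nodes that $E$ does not reach. The audience has $H(1,\dots,1)=2^{O(n^2)}$ nodes, and $f_i(E)=1+\partial_iH(x)$ for $i\notin E$.

**Its stable ranking.** We claim that in a stable ranking, node $j$ precedes all nodes $l>j$ if $z_j=1$ and follows them all if $z_j=-1$. Assume this for all indices below $j$. Then the before set of every node $l\ge j$ agrees with $Z$ on $[j-1]$. On all these sets $M_j=1$, and each of $A_1,\dots,A_j$ takes a common value. Furthermore,
$$\partial_lH_t=A_t\quad(t<j),\qquad\partial_lH_j=A_j+z_j\mathbf 1[l=j].$$
Since $0\le\partial_lH_t\le H_t(1,\dots,1)\le n2^n$, the terms with $t>j$ contribute to each score an amount in $[0,\Gamma^{n-j})$. Hence, for $l>j$, the difference $\mathbf s^\sigma(j)-\mathbf s^\sigma(l)$ is nonzero and has the sign of $z_j$. This proves the claim. In particular, $B^\sigma(n)=Z\cap[n-1]$.

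**The number of rounds.** Fix the random bits of the algorithm. If $E$ first disagrees with $Z$ at index $j$, then $M_t=0$ for all $t>j$. So $\mathrm{Inf}(E)$ is determined by $E$ and $z_1,\dots,z_j$.

After each round is submitted, reveal further bits of $z$ from left to right. Stop when every prefix of every submitted ranking disagrees with a revealed bit, or when all $n$ bits are revealed. The revealed bits determine all answers, because scores are differences of spreads of prefixes. The unrevealed bits remain uniform.

The prefixes of a ranking form $i+1$ patterns on any $i$ given indices. So a round reveals more than $i$ new bits with probability at most $q(i+1)2^{-i}$. The expected number of new bits per round is at most
$$\sum_{i\ge0}\min\{1,\ q(i+1)2^{-i}\}=O(\log(2q)).$$

Treat the output as a ranking submitted in one extra round. If it is stable, one of its prefixes agrees with $Z$ on $[n-1]$, so all $n$ bits are revealed. An algorithm with $T$ rounds therefore satisfies $2n/3\le(T+1)\cdot O(\log(2q))$. □

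Greedy uses $n$ rounds of at most $n$ rankings each. Theorem 6.1 is thus tight up to a logarithmic factor when $n\le q\le n^{O(1)}$.

## 7 CONCLUSION

Monotonicity makes rank refinement terminate, but no update rule can make it fast for all monotonic functions when only score vectors are available. In this model the descending threshold method is optimal up to a constant for $(\log n)/n\le\varepsilon\le1/21$, and greedy is optimal up to a logarithmic factor for exact stability. A theorem that explains the speed observed in [7] must therefore use some further property of the scores.

Two questions remain open. The first is whether the logarithm in the exact bound can be removed. It arises because each stage needs $\Theta(\log n)$ keys and password bits to withstand guessing. The second is the true complexity for marginals of submodular functions, which our results place between $\Omega(n)$ and $O(n^2)$ iterations.

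## REFERENCES

[1] Ashwinkumar Badanidiyuru and Jan Vondrák. Fast algorithms for maximizing submodular functions. In *SODA*, 2014.

[2] Eric Balkanski, Aviad Rubinstein, and Yaron Singer. An exponential speedup in parallel running time for submodular maximization without loss in approximation. In *SODA*, 2019.

[3] Stuart J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

[4] Simina Brânzei, Reed Phillips, and Nicholas Recker. The randomized query complexity of finding a Tarski fixed point on the Boolean hypercube. arXiv:2409.03751, 2024.

[5] Deeparnab Chakrabarty, Andrei Graur, Haotian Jiang, and Aaron Sidford. Improved lower bounds for submodular function minimization. In *FOCS*, 2022. arXiv:2207.04342.

[6] Deeparnab Chakrabarty, Yin Tat Lee, Aaron Sidford, and Sam Chiu-wai Wong. Subquadratic submodular function minimization. In *STOC*, 2017. arXiv:1610.09800.

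[7] Suqi Cheng, Huawei Shen, Junming Huang, Wei Chen, and Xueqi Cheng. IMRank: Influence maximization via finding self-consistent ranking. In *SIGIR*, pages 475–484, 2014.

[8] Stefan Droste, Thomas Jansen, and Ingo Wegener. Upper and lower bounds for randomized search heuristics in black-box optimization. *Theory of Computing Systems*, 39(4):525–544, 2006.

[9] David Kempe, Jon Kleinberg, and Éva Tardos. Maximizing the spread of influence through a social network. In *KDD*, pages 137–146, 2003.

[10] Tongyang Li, Weiran Ma, Ziyi Yang, and Xingyu Zhao. Bootstrapping classical and quantum query lower bounds for finding Tarski fixed points. arXiv:2610.16209, 2026.

[11] Ingo Schurr and Tibor Szabó. Finding the sink takes some time. In *ESA*, 2002.

[12] Zoya Svitkina and Lisa Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6):1715–1737, 2011.

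[13] Prateek Yadav and Arun Rajkumar. Rank refinement: An algorithmic framework with applications to diversity aware influence maximization. Manuscript, 2020.
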